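# Taming Trade-offs with One Inequality: A Short Proof that Dynamic Indexing Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A model cascade must decide, for each query, which sub-model to run next and when to stop. Yang, Zhang, Morgenstern and Xu formulate this as costly exploration with Markovian losses. They show that policies without recall admit no constant-factor approximation. With recall, an index policy computable in polynomial time is optimal on a line, on its transitive closure, and on a tree.

We give a short, self-contained proof of this result. The difficult case is the tree, where a policy may switch between branches. We settle it by following a single running minimum. An inspection lowers this minimum by at most its cost in expectation, and by exactly its cost under the index policy. The argument needs no interchange of policies, no contraction of subtrees, and no analysis of which sub-model is finally served.

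## 1 Introduction

A serving system can often answer a query without running its most expensive model. It tries a cheap model first and pays for further ones only when they are likely to help. If it has *recall*, it may serve any answer computed along the way.

Yang et al. (2025b) prove that recall is necessary and sufficient for performance guarantees in this setting. On a line, with or without skips, the positive result comes from a small dynamic program. On a tree, the set of available sub-models can take exponentially many values, so a structural argument is needed. Their argument represents paths as nodes with random costs and compares two inspection orders in nine cases. It then inducts over unions of lines and repeatedly contracts subtrees.

We replace these steps by one application of the inequality

$$\min\{w,z\}-\min\{w,y\}\le z-y\qquad(y\le z).$$

### 1.1 Prior Work

**Search under Precedence Constraints.** The index rule for independent boxes is due to Weitzman (1979). Weiss (1988) and Keller and Oldale (2003) prove index theorems for branching bandits. Boodaghians et al. (2020) treat independent boxes on a tree by passing from lines to unions of lines to trees. Yang et al. (2025a,b) follow that route for Markovian values.

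**Capped Values.** Kleinberg et al. (2016), in the spirit of Weber (1992), absorb inspection costs into *capped values*. Bowers and Waggoner (2024) define these recursively for multi-stage boxes.

The closest work is Zhang (2026), who extends the recursion to correlated trees with prizes at the leaves. Our Definition 5.1 is Zhang's definition, adapted to a loss at every node, and the formula for the optimal value also has its counterpart there. Zhang's proof consists of three lemmas:

1. A policy's payoff is bounded in terms of the branch from which it finally selects.
2. The index policy attains its own bound.
3. The index policy maximizes that bound among all policies.

**Verification Arguments.** Scully and Terenin (2025, App. A), building on Whittle (1980), treat a fixed family of independent Markov chains. They represent the value of each chain's local stopping problem by a surrogate random variable, combine the surrogates, and verify the Bellman equation. We borrow their idea of checking one step at a time.

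Our contribution is to make this check *for each realization*, on the minimum of the best observed loss and the capped losses of the currently available nodes. An inspection then just substitutes one term of the minimum, however many children it uncovers. Zhang's three lemmas become one inequality and its equality case, and no local stopping problem has to be analyzed. None of the cited results is used in the proofs.

### 1.2 Our Results

We reprove the following, which collects Theorems 3.4, 4.5, 5.1 and 5.2 of Yang et al. (2025b).

**Theorem 1.1 (Recall Is Necessary and Sufficient).** *Without recall, no policy guarantees a constant-factor approximation to the offline optimum, even with two nodes and bounded losses. With recall, on a directed line, a directed tree, or the transitive closure of a line, a dynamic indexing policy is optimal among all online policies and is computable in polynomial time.*

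With $n$ nodes, $k$ loss values and $T$ samples, we obtain these bounds.

| Setting | Preprocessing | Space | Inference |
|---|---|---|---|
| Line (§4) | $O(nk^2T)$ | $O(nk^2)$ | $O(1)$ per node, $O(n)$ total |
| Transitive closure (§5.2) | $O(n^2k^2T)$ | $O(nk^2)$ | $O(1)$ per node, $O(n)$ total |
| Tree, following one path (§5.1) | $O(nk^2T)$ | $O(nk^2)$ | $O(1)$ per node, $O(n)$ total |
| Tree, switching branches (§5.1) | $O(nT+n^2k^3)$ | $O(nk^2)$ | $O(n\log n)$ total |

- **Bounds Recovered.** The first three rows are exactly the bounds stated by Yang et al.
- **A Necessary Correction.** For the last row they also state $O(nk^2T)$ preprocessing and $O(n)$ inference. We meet the former when $T\ge nk$ and lose a logarithm in the latter. Some loss is unavoidable: Proposition A.2 shows that no comparison-based implementation meets both stated bounds. We do not claim that our last row is tight.

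## 2 Problem Formulation

**Notations.** The sub-models are the nodes $1,\dots,n$ of a directed acyclic graph, numbered in topological order. Node $0$ is a dummy start, and $C(i)$ is the set of children of $i$. Node $i\ge1$ has a random loss $R_i$ in a set $V\subset[0,\infty)$ of size $k$, while $R_0$ is a constant placeholder. Edge $(i,j)$ has cost $c(i,j)\ge0$. The trade-off weights $\lambda$ and $1-\lambda$ are absorbed into the losses and costs. In a line or tree, $p(i)$ is the parent of $i$ and $c_i=c(p(i),i)$.

**Assumption 2.1 (Markovian Losses).** On a line or tree, the losses have the known law

$$\Pr(R_1=r_1,\dots,R_n=r_n)=\prod_{i=1}^nP_i(r_{p(i)},r_i).$$

On the transitive closure of a line, they have the law of the underlying line.

In particular, branches are independent given the loss at which they split. Yang et al. (2025b, App. C) also rely on this independence.

**Problem 2.2 (Costly Exploration).** Initially only node $0$ counts as inspected. At each step a policy either stops, or pays for an edge to an available node and observes that node's loss. There are two rules of availability.

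- **Walk.** The available nodes are the children of the most recently inspected node. This is the rule for the transitive closure.
- **Switching.** The available nodes are all uninspected children of inspected nodes. This is the rule for trees, although we cover walks on trees too.

The two rules agree on a line. Let $X$ be the minimum of an initial value $x$ and the losses observed so far. Unless stated otherwise $x=\infty$, which forces at least one inspection. On stopping, a policy *with recall* pays $X$, and a policy *without recall* pays the last observed loss. The goal is to minimize the expected sum of this payment and the edge costs.

**Computation.** We count arithmetic operations and comparisons, and read-only input is not charged as space. The matrices $P_i$ are fitted by counting transitions in $T$ quantized samples, in time $O(nT+nk^2)$. Optimality refers to the resulting model. Each node takes at most $\min\{k,T\}$ values in that model, and rows for other values are ignored.

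## 3 On Policies without Recall

We use the example of Yang et al., adjusted so that all losses and costs can be strictly positive.

**Theorem 3.1 (No Constant Approximation).** *For every $\alpha\ge1$ there is a two-node line with losses in $(0,1]$ on which every policy without recall pays more than $\alpha$ times the optimum with recall. In particular, it pays more than $\alpha\,\mathbb E\min\{R_1,R_2\}$.*

*Proof.* Fix $0<\varepsilon<1/(4\alpha)$ and any costs in $[0,\varepsilon^2]$. Let $R_1=\varepsilon$. Let $R_2=1$ with probability $\varepsilon$, and $R_2=\varepsilon^2$ otherwise. The first observation is uninformative and $\mathbb ER_2\ge\varepsilon$, so every policy without recall pays at least $\varepsilon$. Inspecting both nodes with recall pays at most $\mathbb E\min\{R_1,R_2\}+2\varepsilon^2\le4\varepsilon^2<\varepsilon/\alpha$. ∎

## 4 Warm-Up: A Directed Line

We write the argument for an arbitrary walk, so that it also covers skips. For an edge $(i,j)$, put $P_{ij}(r,s)=\Pr(R_j=s\mid R_i=r)$. Let $\Phi_i(x,r)$ be the optimal remaining loss of a walk at node $i$ with $X=x$ and $R_i=r$. Losses along a directed path form a Markov chain, so backward induction gives

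$$\Phi_i(x,r)=\min\Big\{x,\ \min_{j\in C(i)}\Big[c(i,j)+\sum_{s\in V}P_{ij}(r,s)\,\Phi_j(\min\{x,s\},s)\Big]\Big\},\tag{1}$$

and always choosing a minimizing action is optimal.

**Lemma 4.1 (Thresholds for Walks).** *If $i$ has a child, there is a largest real $\theta_i(r)$ solving $\Phi_i(\theta,r)=\theta$. Stopping is optimal exactly when $X\le\theta_i(r)$, and continuing is optimal when $X\ge\theta_i(r)$.*

*Given the matrices $P_{ij}$, the optimal actions can be tabulated in $O(k^2T)$ time per edge and $O(nk^2)$ total space. Inference takes one lookup per inspected node.*

*Proof.* Consider a deterministic plan that starts at $i$ and makes at least one more inspection. Let $L$ be the least new loss it observes and $K$ the cost it pays. Its advantage over stopping with $x$ is $\mathbb E[(x-L)_+-K]$. This is continuous and nondecreasing in $x$, nonpositive at $\min V$, and unbounded above.

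There are finitely many plans, so their maximum advantage $g(x)$ has the same properties. Since $x-\Phi_i(x,r)=\max\{0,g(x)\}$, the largest zero of $g$ is the required threshold.

To build the table, evaluate (1) for $i=n,\dots,0$ and $x\in V\cup\{\infty\}$, storing a minimizing action and breaking ties toward stopping. Each edge involves $k+1$ values of $x$, at most $T$ values of $r$, and $k$ summands. The table has $O(nk^2)$ entries. ∎

**Theorem 4.2 (Line: Optimality and Efficiency).** *The index $\sigma_{i+1}(r):=\theta_i(r)$ exists and does not depend on $X$. It is optimal to inspect $i+1$ if $X>\sigma_{i+1}(R_i)$ and to stop if $X<\sigma_{i+1}(R_i)$, with either action allowed at equality. Preprocessing takes $O(nk^2T)$ time and $O(nk^2)$ space. Inference takes $O(1)$ time per node and $O(n)$ overall.*

*Proof.* Apply Lemma 4.1 to the $n$ edges of the line. ∎

The equation defining the index in Yang et al. (2025b, Def. 4.4) reads $\sigma-\Phi_i(\sigma,r)=0$ in our notation. Its *largest* solution is the one required. That definition says "smallest", but the text introducing it correctly asks for the maximal one.

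## 5 Extension: Trees and Skips

### 5.1 Directed Tree

A tree has $n$ edges, so Lemma 4.1 solves the walk problem on it with the bounds of Theorem 4.2. From now on we allow switching.

We need one consequence of Assumption 2.1.

> (∗) Given any history at which $i$ is available, the losses in the subtree of $i$ have the same law as they have given $R_{p(i)}$ alone.

Indeed, once the policy's random bits are fixed, a history is the event that certain nodes take prescribed values. These nodes include $p(i)$, and none lies in the subtree of $i$. The product formula then gives (∗).

**Definition 5.1 (Dynamic Index and Capped Loss).** Working from the leaves upward, define

$$Y_i=\min\{R_i,\ Z_j:j\in C(i)\},\qquad Z_i=\max\{\sigma_i,Y_i\},$$

where $\sigma_i=\sigma_i(R_{p(i)})$ and $\sigma_i(r)$ is the largest solution of

$$\mathbb E\big[(\sigma-Y_i)_+\mid R_{p(i)}=r\big]=c_i.\tag{2}$$

The left side of (2) is continuous, nondecreasing and unbounded in $\sigma$, and it vanishes at the least possible value of $Y_i$. Hence $\sigma_i(r)$ exists and is at least that value. The variable $Y_i$ depends only on the losses in the subtree of $i$. The index $\sigma_i$ is known as soon as $i$ becomes available.

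**Algorithm 1 (Indexing on a Tree).** While some available node has index less than $X$, inspect an available node of least index. Then stop and serve the best inspected node. If the least index equals $X$, inspecting a node of that index is also allowed.

**Theorem 5.2 (Tree: Optimality).** *For every initial value $x$, every policy has expected total loss at least*

$$\mathbb E\min\{x,\ Z_j:j\in C(0)\},$$

*and Algorithm 1 attains this value.*

*Proof.* Run any policy, let $A$ be its current set of available nodes, and follow the quantity

$$M=\min\{X,\ Z_j:j\in A\}.$$

It depends on unseen losses and is used only in the analysis.

Suppose the policy inspects $i$, and let $W=\min\{X,\ Z_j:j\in A\setminus\{i\}\}$ just beforehand. The inspection removes $Z_i$ from the minimum and inserts $R_i$ and the $Z_j$ with $j\in C(i)$. That is, *it replaces $Z_i$ by $Y_i$*. So $M$ drops by

$$\min\{W,Z_i\}-\min\{W,Y_i\}\ \le\ Z_i-Y_i\ =\ (\sigma_i-Y_i)_+.\tag{3}$$

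By (∗) and (2), the right side has expectation $c_i$ given the history. Summing over the at most $n$ steps and using $M\le X$, we obtain

$$\mathbb E M_{\rm start}\ \le\ \mathbb E\Big[M_{\rm end}+\sum_{i\text{ inspected}}c_i\Big]\ \le\ \mathbb E\Big[X_{\rm end}+\sum_{i\text{ inspected}}c_i\Big].\tag{4}$$

This is the lower bound.

Now run Algorithm 1. When it inspects $i$, we have $X\ge\sigma_i$ and $Z_j\ge\sigma_j\ge\sigma_i$ for all $j\in A$, so $W\ge\sigma_i$. Then (3) is an equality, because either $Z_i=Y_i$ or $Y_i<Z_i=\sigma_i\le W$. When it stops, $Z_j\ge\sigma_j\ge X$ for all $j\in A$, so $M_{\rm end}=X_{\rm end}$. Both inequalities in (4) are therefore equalities. ∎

**Agreement with the Original Index.** Apply Theorem 5.2 to the subtree of $i$ alone, given $R_{p(i)}=r$. Optimal play improves on stopping with $x$ by $\mathbb E[(x-Z_i)_+\mid R_{p(i)}=r]$. The least possible value of $Z_i$ is $\sigma_i(r)$, so this improvement vanishes exactly when $x\le\sigma_i(r)$. Thus $\sigma_i(r)$ is the point of indifference between stopping and exploring the subtree, which is the dynamic index of Yang et al. On a line it is the index of Theorem 4.2.

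All indices can be computed in one pass from the leaves to the root, because every $Z_i$ takes its values among the $k$ losses and the at most $nk$ indices. Lemma A.1 gives the operation count.

### 5.2 Transitive Closure of a Line

**Theorem 5.3 (Skips: Optimality and Efficiency).** *It is optimal to stop at $i$ if $i=n$ or $X\le\theta_i(R_i)$, and otherwise to move to a node minimizing (1). Preprocessing takes $O(n^2k^2T)$ time and $O(nk^2)$ space. Inference takes $O(1)$ time per node and $O(n)$ overall.*

*Proof.* Apply Lemma 4.1 to the $O(n^2)$ edges. While processing $i$, generate its matrices in turn from $P_{i,i+1}=P_{i+1}$ and $P_{ij}=P_{i,j-1}P_j$, keeping only the latest one. Each has at most $T$ relevant rows, so each product takes $O(k^2T)$ time. ∎

Theorems 3.1, 4.2, 5.2 and 5.3, together with Lemma A.1, prove Theorem 1.1.

## 6 Conclusion

For a policy that follows one path, dynamic indexing amounts to backward induction and the fact that continuing becomes more attractive as the best observed loss grows. For a policy that switches branches, it follows from inequality (3). Every policy must pay, in expectation, for each decrease of one running minimum, and the index policy never overpays.

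## References

- S. Boodaghians, F. Fusco, P. Lazos and S. Leonardi (2020). Pandora's box problem with order constraints. *ACM EC*. arXiv:2002.06968.
- R. Bowers and B. Waggoner (2024). Matching with nested and bundled Pandora boxes. arXiv:2406.08711.
- D. Choo, Y. Pan, T. Wang, M. Tambe, A. van Heerden and C. Johnson (2025). Adaptive frontier exploration on graphs with applications to network-based disease testing. arXiv:2505.21671.
- G. Keller and A. Oldale (2003). Branching bandits: a sequential search process with correlated pay-offs. *Journal of Economic Theory* 113, 302–315.
- R. Kleinberg, B. Waggoner and E. G. Weyl (2016). Descending price optimally coordinates search. *ACM EC*, 23–24.
- Z. Scully and A. Terenin (2025). The Gittins index: a design principle for decision-making under uncertainty. arXiv:2506.10872.
- R. Weber (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2, 1024–1033.
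- G. Weiss (1988). Branching bandit processes. *Probability in the Engineering and Informational Sciences* 2, 269–278.
- M. L. Weitzman (1979). Optimal search for the best alternative. *Econometrica* 47, 641–654.
- P. Whittle (1980). Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B* 42, 143–149.
- Y. Yang, R. Zhang, J. Morgenstern and H. Xu (2025a). Markovian Pandora's box. arXiv:2502.00228.
- Y. Yang, R. Zhang, J. Morgenstern and H. Xu (2025b). T-TAMER: Provably taming trade-offs in ML serving. arXiv:2509.22992.
- Y. Zhang (2026). Nested search. arXiv:2602.03720.

## Appendix A: More Details on Computation over Trees

### A.1 Computing the Indices

Choo et al. (2025) give a similar leaf-to-root computation for discounted branching bandits.

**Lemma A.1 (Tree: Efficiency).** *All indices can be computed in $O(nT+n^2k^3)$ time and $O(nk^2)$ space. The time is $O(nk^2T)$ when $T\ge nk$. On a tree with $\ell$ leaves, Algorithm 1 takes $O(n\log(\ell+1))$ time per query.*

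*Proof.* **Preprocessing.** Let $a_i(r,t)$ and $b_i(r,t)$ be the probabilities of $Y_i>t$ and $Z_i>t$, respectively, given $R_{p(i)}=r$. Definition 5.1 and the conditional independence of branches give

$$a_i(r,t)=\sum_{s\in V,\ s>t}P_i(r,s)\prod_{j\in C(i)}b_j(s,t),\qquad \int_{-\infty}^{\sigma_i(r)}\big(1-a_i(r,t)\big)\,dt=c_i,$$

$$b_i(r,t)=\begin{cases}1,&t<\sigma_i(r),\\ a_i(r,t),&t\ge\sigma_i(r).\end{cases}$$

Let $n_i$ be the size of the subtree of $i$. Both $a_i$ and $b_i$ are step functions of $t$. Their jumps lie among the values in $V$ and the indices of that subtree, which are at most $2kn_i$ points. Store them as tables over the sorted list of these points, and process the nodes from the leaves upward.

At a node with $d_i$ children, merging their lists and forming the products takes $O((d_i+1)k^2n_i)$ time. The sums take $O(k^3n_i)$. The integral is piecewise linear in its upper limit, so one scan and one linear equation give $\sigma_i(r)$. These scans and the construction of $b_i$ take $O(k^2n_i)$ over all $r$. Since $n_i\le n$ and $\sum_i d_i\le n$, the total is $O(n^2k^3)$, plus $O(nT)$ for reading the samples.

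**Space.** Keep all indices, but discard a node's tables once its parent has been processed. Apart from those under construction, the stored tables belong to disjoint subtrees. They therefore occupy $O(nk^2)$ space.

**Inference.** Keep the available nodes in a binary heap keyed by index. Each node needs at most one table lookup, one insertion and one extraction. No available node is an ancestor of another, so the heap holds at most $\ell$ nodes. ∎

### A.2 A Sorting Barrier

Call an implementation *comparison-based* if it may do arbitrary arithmetic on the real-valued costs, but they affect its discrete choices only through comparisons. All algorithms above are of this kind.

**Proposition A.2.** *For trees with switching and $k=T=2$, every comparison-based implementation of an optimal policy needs $\Omega(n\log n)$ worst-case time for preprocessing and one query together. Hence $O(nk^2T)$ preprocessing and $O(n)$ inference cannot both hold in general.*

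*Proof.* Let node $1$ have loss $2$ and be the parent of $n-1$ leaves. The leaves have independent uniform losses in $\{1,2\}$ and distinct costs in $(0,1/2)$. The two samples $(2,1,\dots,1)$ and $(2,2,\dots,2)$ produce exactly these transition matrices.

An optimal policy stops on seeing loss $1$, since further inspections cost something and gain nothing. While $X=2$ and a leaf remains, it continues, since one more inspection gains $1/2$ in expectation and costs less. It therefore only chooses an order $\pi$ of the leaves. Its expected loss is a constant plus $\sum_{t=1}^{n-1}2^{1-t}c_{\pi(t)}$, which is minimized only by increasing order of cost.

On the query whose losses all equal $2$, which has positive probability, the policy thus lists all the leaves in sorted order. Distinguishing the $(n-1)!$ possible orders takes $\Omega(n\log n)$ comparisons. ∎
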